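\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\poly}{poly}

\title{Directed Densest Subgraph with Less Than a Word per Vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitrovi\'c, Pan, Qaempanah and Raeisi showed that degree counters alone give an $O(\log n)$-approximate directed densest subgraph in one pass over a stream. Known single-pass algorithms with better ratios on general graphs store edges, at $\Theta(\log n)$ bits each. We ask what ratio is possible when the memory is too small to hold one edge per vertex, and show that the answer is $\Theta(\log\log n)$.
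We give randomized single-pass $O(\log\log n)$-approximations that use $O(n)$ bits on undirected graphs and $O(n(\log\log n)^4)$ bits on directed graphs. We then prove that, for $\alpha\le(\log\log n)/200$, every single-pass $\alpha$-approximation needs $n\log n/2^{O(\alpha)}$ bits, in both settings and even if it only estimates the density. Our ratio is therefore optimal up to a constant factor even with $n\log^{0.99}n$ bits, and every constant ratio requires $\Omega(n\log n)$ bits. A lower bound of this order was previously known only for ratios close to $1$.
\end{abstract}

\section{Introduction}
The directed densest subgraph (DS) problem, introduced by Kannan and Vinay~\cite{KV99}, asks for vertex sets $S,T$ that maximize the number of edges from $S$ to $T$ divided by $\sqrt{|S||T|}$. Its undirected counterpart maximizes the ratio of edges to vertices. Both are standard tools in graph mining~\cite{LMFB24}, where the input often arrives as a stream that is too long to store.

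With $n\poly\log n$ bits, one pass gives a $(1+\eps)$-approximation. This was shown for undirected graphs in~\cite{MTVV15,EHW16} and recently for directed graphs in~\cite{MP26}. These algorithms keep a sample of the edges. The algorithm of Mitrovi\'c, Pan, Qaempanah and Raeisi~\cite{MPQR25} keeps no edges at all. It maintains levels and degree counters, and attains an $O(\log n)$-approximation.

Known lower bounds do not say whether storing edges is necessary. Bahmani et al.~\cite{BKV12} proved that an $\alpha$-approximation needs $\Omega(n/\alpha^2)$ bits. Liu et al.~\cite{LNSW26} raised this to $\Omega(n\log n)$ for ratios close to $1$, and showed that $O(n/\eps^2)$ bits suffice for undirected graphs with $\Omega(n^2)$ edges. These results leave room for a constant approximation of every graph in $O(n)$ bits, the size of the output. They also leave room for $\log n$ to be the best ratio in that space.

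This leads to our question: \emph{How well can a DS be approximated in one pass with too little memory to name one neighbor of each vertex?}

\subsection{Our contributions}
\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\multicolumn{4}{|c|}{Single-pass algorithms}\\\hline
Graphs & Approximation & Memory in bits & Reference\\\hline
Undirected & $1+\eps$ & $n\poly\log n$ & \cite{MTVV15,EHW16}\\
Undirected, $\Omega(n^2)$ edges & $1+\eps$ & $O(n)$ & \cite{LNSW26}\\
Undirected & $O(\log\log n)$ & $O(n)$ & This work\\\hline
Directed & $1+\eps$ & $n\poly\log n$ & \cite{MP26}\\
Directed & $O(\log n)$, deterministic & $O(n\log^3n)$ & \cite{MPQR25}\\
Directed & $O(\log\log n)$ & $O(n(\log\log n)^4)$ & This work\\\hline
\multicolumn{4}{|c|}{Single-pass lower bounds}\\\hline
Undirected & $\alpha$ & $\Omega(n/\alpha^2)$ & \cite{BKV12}\\
Undirected & $1+\eps$ & $\Omega(n\log n)$ & \cite{LNSW26}\\
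Undirected and directed & $\alpha\le(\log\log n)/200$ & $n\log n/2^{O(\alpha)}$ & This work\\\hline
\end{tabular}
\caption{Space and approximation for the DS problem, for a small constant $\eps>0$.}\label{tab}
\end{table}

Table~\ref{tab} places our bounds next to the known ones.

\begin{result}[Theorems~\ref{thm:und} and~\ref{thm:dir} rephrased]\label{res:upper}
One pass suffices to find an $O(\log\log n)$-approximate DS with probability at least $0.9$, using $O(n)$ bits for undirected graphs and $O(n(\log\log n)^4)$ bits for directed graphs.
\end{result}

Compared with~\cite{MPQR25}, the ratio is exponentially smaller and the memory drops by nearly a factor of $\log^3n$. In exchange, our algorithms are randomized, and we claim only polynomial update time.

\begin{result}[Theorem~\ref{thm:lower} rephrased]\label{res:lower}
For $1\le\alpha\le(\log\log n)/200$, every randomized single-pass algorithm that finds an $\alpha$-approximate DS, or estimates the optimal density within a factor $\alpha$, uses $n\log n/2^{O(\alpha)}$ bits. This holds for undirected and for directed graphs.
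\end{result}

Result~\ref{res:lower} places no restriction on what the algorithm stores. It extends the bound of~\cite{LNSW26} to every constant ratio. Together, the two results show that for each fixed $c\in(0,1)$, \emph{the optimal ratio is $\Theta(\log\log n)$ for every memory budget between that of Result~\ref{res:upper} and $n\log^{1-c}n$ bits}.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.}
Graphs are simple and have at least one edge, $n=|V|$ is sufficiently large, and logarithms are binary. In a directed graph, $e(S,T)$ counts the edges with tail in $S$ and head in $T$, and the density of $(S,T)$ is $e(S,T)/\sqrt{|S||T|}$. In an undirected graph, $e(S)$ counts the edges inside $S$, and the density of $S$ is $e(S)/|S|$. The maximum density is $\rho^*$. An $\alpha$-approximate DS has density at least $\rho^*/\alpha$, and an $\alpha$-approximate estimate lies in $[\rho^*/\alpha,\rho^*]$. We fix
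\[
\ell=\lceil\log\log n\rceil,\qquad L=6\ell,\qquad \lambda=\lceil500\log n\rceil,\qquad p_x=\min\{1,\lambda/x\}.
\]

\textbf{Streaming.}
The set $V$ is known. Each of the $m$ edges arrives once, in an arbitrary order that is fixed in advance. Memory is measured in bits.

\textbf{Sparse arrays.}
Consider an array indexed by $V$ with $y$ nonzero entries from $\{1,\dots,x\}$, where $x\le\poly n$. Listing these entries and the gaps between their positions takes
\begin{equation}\label{eq:array}
O\big(y\log(\mathrm{e}n/y)+y\log(2x)+\log n\big)
\end{equation}
bits. This is at most $O(\sqrt{yn}\log(2x)+\log n)$, and also at most $O((y+1)\log n)$. We store all arrays and vertex sets this way. The bounds are increasing and concave in $y$, so to bound the expected size we may substitute an upper bound on $\E[y]$.

\textbf{Sampling.}
Both algorithms end with a standard sampling step, as in~\cite{MTVV15,EHW16,MP26}.

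\begin{lemma}\label{lem:sample}
Let $F$ be an undirected graph on at most $2n$ vertices, with vertex weights $w(v)\ge a/16$. Keep each edge independently with probability $p_a$, and let $\hat e(W)$ be the number of kept edges inside $W$ divided by $p_a$. Each of the following holds with probability at least $1-n^{-8}$.
\begin{enumerate}
\item[(i)] Every nonempty $W$ with $\hat e(W)\ge2w(W)$ has $e(W)\ge w(W)$.
\item[(ii)] A fixed nonempty $W$ with $e(W)\ge4w(W)$ has $\hat e(W)\ge2w(W)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $p_a=1$ is trivial. Otherwise $p_aw(W)\ge\lambda|W|/16$. By the Chernoff bound, a given $W$ violates (i) or (ii) with probability at most $\exp(-p_aw(W)/3)\le n^{-10|W|}$. For (i), take a union bound over $W$.
\end{proof}

A set maximizing $\hat e(W)/w(W)$ can be found by maximum flows~\cite{Gol84}, in polynomial time and with $O(\log n)$ bits per kept edge.

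\textbf{Offers and eviction.}
Our algorithms run one procedure for many \emph{guesses} in parallel, with independent coins. A guess may \emph{offer} a subgraph together with a numerical \emph{label}. The offer is \emph{valid} if the subgraph's density is at least the label. We retain only the offer with the largest label, which takes $O(n)$ bits, and output it at the end. The first edge of the stream is always offered, with its density as the label.

Each guess has a \emph{priority}. While the guesses together exceed a fixed memory budget, we permanently delete one of lowest priority. We check this after each step of the initialization, and after all guesses have processed an edge. Only $\poly\log n$ bits are added between checks, so the memory bound holds in the worst case. In the analysis we imagine that every guess runs to the end, and show that the guesses we need are not deleted too early.

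\section{The base algorithm}
We begin with undirected graphs. For a guess $k$, Algorithm~\ref{alg:base} lets each vertex climb through $L$ levels, absorbing about $k$ edges per level. If the level sets shrink geometrically, so few vertices reach the top that we can afford to sample the edges among them. If some level set fails to shrink, it is dense.

\begin{algorithm}[h]
\caption{Processes an undirected stream for a guess $k$}\label{alg:base}
\begin{algorithmic}[1]
\State $l(v)\gets0$ for all $v$, and $m_i\gets0$ for $0\le i\le L$ \Comment{stored as the sets $V_i=\{v:l(v)\ge i\}$}
\For{each edge $uv$, named so that $l(u)\le l(v)$}
 \For{$i=0,\dots,l(u)$} increment $m_i$ and offer $V_i$ with label $m_i/|V_i|$ \EndFor
 \If{$l(u)<L$} increment $l(u)$ with probability $1/k$ \Comment{$u$ \emph{absorbs} the edge}
 \Else{} keep the edge with probability $p_k$ \EndIf
\EndFor
\If{some nonempty $W$ has $\hat e(W)\ge k|W|/8$} offer $W$ with label $k/16$ \EndIf
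\end{algorithmic}
\end{algorithm}

\subsection{Comparison to prior work}
The levels, and the use of a level set that fails to shrink, come from~\cite{MPQR25}. They are also related to greedy online load balancing~\cite{ANR95}. The ratio in~\cite{MPQR25} is proportional to the number of levels, which is $\Theta(\log n)$. We stop after $L$ levels and then sample. Discarding an initial part of each vertex's edges before sampling appears in~\cite{MP26}, which does so once. We also replace degree counters by coin tosses, in the spirit of Morris~\cite{Mor78}.

\subsection{Analysis of Algorithm~\ref{alg:base}}
\begin{theorem}\label{thm:und}
There is a single-pass algorithm using $O(n)$ bits that, with probability at least $0.9$, outputs an $O(\log\log n)$-approximate undirected DS and an $O(\log\log n)$-approximate estimate of $\rho^*$.
\end{theorem}
\begin{proof}
\textbf{Algorithm description.}
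Run Algorithm~\ref{alg:base} for every power of two $1\le k\le n$, with priority $k$ and budget $Cn$ for a large constant $C$. The estimate is the label of the output. If $\rho^*\le100L$, the first edge is a good enough offer. Otherwise, let $\kappa$ be the power of two in $(\rho^*/(200L),\rho^*/(100L)]$.

\textbf{Algorithm memory.}
Let $t^*$ be the first edge at which a guess $k\ge\kappa$ makes an offer on line 3 with label at least $\kappa/4$. Set $t^*=m+1$ if there is none. Consider a guess $k\ge\kappa$ just before edge $t^*$. The sets $V_i$ only grow, so $m_i\le\kappa|V_i|/4$. The event $t<t^*$ is determined before any coin for edge $t$ is tossed. Hence, for $i<L$,
\[
\E|V_{i+1}|\le\frac{\E[m_i]}{k}\le\frac{\kappa}{4k}\,\E|V_i|,\qquad\text{and so}\qquad \E|V_i|\le n\Big(\frac{\kappa}{4k}\Big)^i\quad(i\le L).
\]
By~\eqref{eq:array}, the sets $V_1,\dots,V_L$ take $O(n\sqrt{\kappa/k}+L\log n)$ bits in expectation. The expected number of kept edges is $p_k\E[m_L]\le\lambda n4^{-L}$. Summed over $k\ge\kappa$, this is $O(n)$ bits. By Markov's inequality, with probability at least $0.99$ no guess $k\ge\kappa$ is deleted before edge $t^*$.

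\textbf{Algorithm approximation.}
The $m_i$ edges counted at level $i$ lie inside $V_i$, so offers on line 3 are valid. Offers on line 6 are valid with probability $1-o(1)$, by Lemma~\ref{lem:sample}(i) applied to the unabsorbed edges with weights $k/16$. If $t^*\le m$, we obtain a label of at least $\kappa/4$.

Otherwise guess $\kappa$ survives to the end. Let $S^*$ be a DS. In guess $\kappa$, each vertex absorbs at most $L\kappa$ edges in expectation, so $S^*$ loses at most $L\kappa|S^*|\le e(S^*)/100$ edges in expectation. With probability at least $0.98$ it retains at least $e(S^*)/2\ge\kappa|S^*|/4$ edges. Lemma~\ref{lem:sample}(ii) then yields an offer with label $\kappa/16=\Omega(\rho^*/L)$. The total failure probability is at most $0.03+o(1)$.
\end{proof}

\section{$O(\log\log n)$-approximation in directed graphs}
A directed guess is a pair of thresholds $a\le b$, one for tails and one for heads. There are now $\Theta(\log n)$ guesses for each target density $\sqrt{ab}$, and in each of them a constant fraction of the tails may leave level $0$. A direct extension of Algorithm~\ref{alg:base} can therefore take $\Theta(n\log n)$ bits.

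\subsection{Our improved approach}
\textbf{Levels for heads only.}
We give a level $l(v)$ to each head and write $T_i=\{v:l(v)\ge i\}$. Let $F_i$ be the set of edges whose head is in $T_i$ when they arrive. An edge of $F_i$ is \emph{$i$-late} if at least $a-1$ earlier edges of $F_i$ have the same tail. A head should leave level $i$ after receiving about $b$ $i$-late edges. To detect this, it suffices to count edges at a random sample $U_i$ of the tails.

\textbf{Tracking a few levels.}
Put $\tau_i=b|T_i|/(an)$ and $\tau_{\min}=2^{-12\ell}$. Call a level $i<L$ \emph{ripe} when
\[
\tau_i\ge\tau_{\min}\qquad\text{and}\qquad|T_{i+1}|\ge|T_i|/256 .
\]
At a ripe level, $T_i$ and its high-degree tails form a dense pair. To output that pair we need a counter at \emph{every} tail. We can afford this for only a few levels of a few guesses, and we must choose them in advance. We \emph{track} level $i$ with probability $1-\exp(-q_i)$, where $q_i=2^{i-3\ell}$. Either some ripe level is tracked, or the tracked levels are cheap in expectation. The geometric choice of probabilities follows the winner-picking strategy of Awerbuch et al.~\cite{AAFL96}.

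A tracked level works as follows. Let $R=100\ell$ and $x=\lceil a/2\rceil$. Each edge of $F_i$ increments a counter at its tail with probability $\min\{1,R/x\}$. Counters are capped at $\min\{x,R\}$, and $Y_i$ is the set of tails whose counter is at the cap.

\begin{algorithm}[h]
\caption{Processes a directed stream for a guess $(a,b)$}\label{alg:dir}
\begin{algorithmic}[1]
\State $l(v),c(v)\gets0$ for all $v$, and $m_i\gets0$ for $0\le i\le L$
\For{$i=0,\dots,L-1$}
 \State put each vertex in $U_i$ independently with probability $p_b$, and set $d_i(u)\gets0$ for $u\in U_i$
 \State declare level $i$ tracked with probability $1-\exp(-q_i)$
\EndFor
\For{each edge $(u,v)$, with $j$ the value of $l(v)$ on arrival}
 \For{$i=0,\dots,j$} increment $m_i$ and offer $(V,T_i)$ with label $m_i/\sqrt{n|T_i|}$ \EndFor
 \For{$i=0,\dots,\min\{j,L-1\}$}
  \If{$u\in U_i$} $d_i(u)\gets\min\{d_i(u)+1,a\}$ \EndIf
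  \If{level $i$ is tracked} pass the edge to its counter at $u$ \EndIf
 \EndFor
 \If{$j<L$, $u\in U_j$ and $d_j(u)=a$} increment $c(v)$ \EndIf
 \If{$c(v)=\min\{b,\lambda\}$} increment $l(v)$ and set $c(v)\gets0$ \EndIf
 \If{$j=L$} keep the edge with probability $p_a$ \EndIf
 \For{each tracked level $i$ that is now ripe for the first time} offer $(Y_i,T_i)$ with label $2^{-11}\sqrt{ab}$ \EndFor
\EndFor
\If{some nonempty $S,T$ have $\hat e(S,T)\ge(a|S|+b|T|)/8$} offer $(S,T)$ with label $\sqrt{ab}/8$ \EndIf
\end{algorithmic}
\end{algorithm}

The guesses are all pairs of powers of two $1\le a\le b\le n$. Each is run once on the stream and once on the stream with every edge reversed, with the two sets of an offer swapped in the second run. There are $J\le2\cdot4^\ell$ guesses in all.

\subsection{Analysis of Algorithm~\ref{alg:dir}}
The levels, the sets $F_i$ and ripeness depend only on the stream and the samples $U_i$.

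\begin{lemma}\label{lem:promote}
With probability $1-o(1)$, the following holds for every guess, every $i<L$ and every $v$. While at level $i$, the vertex $v$ receives at most $2b$ $i$-late edges. If it leaves level $i$, it has received at least $b/2$.
\end{lemma}
\begin{proof}
If $p_b=1$, the count is exact. Otherwise, condition on $U_0,\dots,U_{i-1}$, which determine $F_i$ and its late edges. The $i$-late edges into $v$ have distinct tails, so they are counted independently with probability $\lambda/b$. The vertex leaves when $\lambda$ of them have been counted. By the Chernoff bound, this happens before the $(b/2)$-th edge, or fails to happen by the $2b$-th, with probability at most $2\exp(-\lambda/6)$. Take a union bound.
\end{proof}

\begin{lemma}\label{lem:valid}
With probability $1-o(1)$, all offers are valid.
\end{lemma}
\begin{proof}
Offers on line 6 are valid because the $m_i$ edges of $F_i$ end in $T_i$. For line 14, view $F_L$ as a bipartite graph on two copies of $V$, with weight $a/16$ on tails and $b/16$ on heads. Lemma~\ref{lem:sample}(i) gives $e(S,T)\ge(a|S|+b|T|)/16\ge\sqrt{ab|S||T|}/8$.

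For line 13, fix samples that satisfy Lemma~\ref{lem:promote}, and consider the first time a tracked level $i$ is ripe. Let $f(u)$ be the number of edges of $F_i$ with tail $u$ at that time. Every $i$-late edge has a tail with $f(u)\ge a$, so
\[
\sum_{u:\,f(u)\ge a}f(u)\ \ge\ \frac b2|T_{i+1}|\ \ge\ \frac{b|T_i|}{512}.
\]
Let $\theta=\exp(-R/6)\le2^{-16\ell}$. By the Chernoff bound, a tail with $f(u)\ge a$ misses $Y_i$ with probability at most $\theta$, and a tail with $f(u)<a/4$ joins $Y_i$ with probability at most $\theta$. Let $\phi=\sum_{u\in Y_i}f(u)\le e(Y_i,T_i)$. By Markov's inequality, except with probability $2\theta+\theta/\tau_{\min}\le3\cdot2^{-4\ell}$, both of the following hold:
\begin{itemize}
\item $\phi\ge b|T_i|/1024$;
\item at most $\tau_{\min}n\le b|T_i|/a$ members of $Y_i$ have $f(u)<a/4$.
\end{itemize}
Then $a|Y_i|\le4\phi+b|T_i|\le1028\phi$. Hence $\phi^2\ge ab|Y_i||T_i|/(1024\cdot1028)$, and the offer is valid. There are at most $JL=o(2^{4\ell})$ such offers.
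\end{proof}

Now fix $D\ge1$, and call a guess \emph{high} if $ab\ge D^2$. Let $t^*$ be the first edge after which one of the following holds, or $m+1$ if there is none.
\begin{enumerate}
\item[(A)] A high guess has made an offer on line 6 with label at least $D/2$.
\item[(B)] The sum of $q_i$, over all levels $i$ of high guesses that have ever been ripe, is at least $5$.
\end{enumerate}
The time $t^*$ also depends only on the stream and the samples.

\begin{lemma}\label{lem:memory}
Suppose that at least one guess is high. For an absolute constant $C$, with probability at least $0.98$ the high guesses together use at most $Cn\ell^4$ bits at all times before edge $t^*$.
\end{lemma}
\begin{proof}
The number of nonzero entries in each array only grows, so we consider the moment just before edge $t^*$. Since (A) fails, every high guess satisfies
\begin{equation}\label{eq:mi}
m_i\le\tfrac D2\sqrt{n|T_i|}\le\tfrac12an\sqrt{\tau_i}\qquad(0\le i\le L).
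\end{equation}
In particular, at most $Dn/2$ edges have arrived. We bound the expected size of each data structure. Scalars and flags take $\poly\log n$ bits.

\textbf{Samples.}
By~\eqref{eq:array}, $U_i$ and $d_i$ take $O(np_b\log(2b)+\log n)$ bits in expectation. Each $b$ occurs in $O(\log(2b))$ guesses, and $\sum_bp_b\log^2(2b)=O(\ell^3)$ over powers of two. The total over all guesses and levels is $O(n\ell^4)$.

\textbf{Heads.}
The array $(l,c)$ always fits in $O(n\ell)$ bits. A high guess with $b\le D\log^4n$ has $D/\log^4n\le a\le b$, so there are $O(\ell^2)$ such guesses. In any other guess, a nonzero entry requires an edge with tail in $U_0$. The expected number of these among the first $Dn/2$ edges is at most $\lambda Dn/b=O(n/\log^3n)$, which costs $O(n/\log^2n)$ bits. The total is $O(n\ell^3)$.

\textbf{Decay of the levels.}
For the remaining structures, condition on samples that satisfy Lemma~\ref{lem:promote}. Then $|T_{i+1}|\le2m_i/b$, so~\eqref{eq:mi} gives $\tau_{i+1}\le\sqrt{\tau_i}$. Since $\tau_0=b/a\le n$, we have $\tau_i\le2$ for all $i\ge\ell$.

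For a high guess $g$, let $j_g$ be the least integer $j\ge\ell$ such that no level $i\ge j$ of $g$ has ever been ripe. Either $j_g=\ell$, or level $j_g-1$ has been ripe. Since (B) fails,
\begin{equation}\label{eq:q}
\sum_gq_{j_g}\le Jq_\ell+2\cdot5\le12,
\end{equation}
and in particular $j_g\le3\ell+3$. A level $i<L$ that is not ripe has $\tau_{i+1}\le\tau_i<\tau_{\min}$ or $\tau_{i+1}<\tau_i/256$. By induction,
\begin{equation}\label{eq:decay}
\tau_i\le\max\{\tau_{\min},\,2\cdot256^{\,j_g-i}\}\qquad(j_g\le i\le L).
\end{equation}
In particular, $\tau_L\le\tau_{\min}$.

\textbf{Kept edges.}
By~\eqref{eq:mi}, a high guess keeps $p_am_L\le\lambda n2^{-6\ell}$ edges in expectation. Over all guesses this is $o(n)$ bits.

\textbf{Tracked levels.}
If level $i$ is tracked, its expected number of nonzero counters is at most $2Rm_i/a\le Rn\sqrt{\tau_i}$. By~\eqref{eq:array}, it takes $O(n\ell\min\{1,\tau_i^{1/4}\}+\log n)$ bits in expectation. It is tracked with probability at most $\min\{1,q_i\}$, independently of the samples. By~\eqref{eq:decay} and~\eqref{eq:q}, the expected total is at most
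\[
O(n\ell)\sum_g\Big(\sum_{i<j_g}q_i+\sum_{i\ge j_g}2q_i4^{\,j_g-i}+L2^{-3\ell}\Big)+\poly\log n=O(n\ell).
\]
Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:dir}
There is a single-pass algorithm using $O(n(\log\log n)^4)$ bits that, with probability at least $0.9$, outputs an $O(\log\log n)$-approximate directed DS and an $O(\log\log n)$-approximate estimate of $\rho^*$.
\end{theorem}
\begin{proof}
\textbf{Algorithm description.}
Run Algorithm~\ref{alg:dir} on all guesses, with priority $ab$ and the budget of Lemma~\ref{lem:memory}. By Lemma~\ref{lem:valid}, it suffices to show that some offer has label $\Omega(\rho^*/L)$. The first edge suffices if $\rho^*\le16L$, so assume otherwise.

\textbf{The right guess.}
Let $(S^*,T^*)$ be a DS with $m^*$ edges. Since we also process the reversed edges, we may assume $|S^*|\ge|T^*|$. Let $d_S=m^*/|S^*|$ and $d_T=m^*/|T^*|$. Then $1\le d_S\le\rho^*\le d_T$ and $d_Sd_T=(\rho^*)^2$. Let $a$ and $b$ be the least powers of two that are at least $\max\{1,d_S/(16L)\}$ and $d_T/(16L)$, respectively. Then
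\[
a\le b,\qquad a\le d_S,\qquad a-1\le\frac{d_S}{8L},\qquad b\le\frac{d_T}{8L},\qquad D:=\sqrt{ab}\ge\frac{\rho^*}{16L}.
\]
By Lemma~\ref{lem:memory} for this $D$, with probability at least $0.98$ no high guess is deleted before edge $t^*$ has been processed.

\textbf{Algorithm approximation.}
If (A) holds at $t^*$, we obtain a label of at least $D/2$. If (B) holds, the levels in its sum are determined by the samples. With probability at least $1-\exp(-5)$ one of them is tracked, and it has made an offer with label at least $2^{-11}D$.

Otherwise $t^*=m+1$, and the guess $(a,b)$ survives to the end. Consider an edge whose head is at level $i<L$ on arrival. Each tail has at most $a-1$ such edges that are not $i$-late. By Lemma~\ref{lem:promote}, each head has at most $2b$ that are. So the number of edges from $S^*$ to $T^*$ outside $F_L$ is at most
\[
L\big((a-1)|S^*|+2b|T^*|\big)\le\frac{m^*}{8}+\frac{m^*}{4}.
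\]
Thus $F_L$ contains at least $m^*/2\ge(a|S^*|+b|T^*|)/4$ of these edges. Lemma~\ref{lem:sample}(ii) yields an offer on line 14 with label $D/8$. The total failure probability is at most $0.03+o(1)$.
\end{proof}

\section{Single-pass lower bound}
We now show that the factor $\log\log n$ cannot be avoided. We construct undirected graphs. For the directed problem, each edge is streamed in both directions. If $A$ is the adjacency matrix, the directed density is then at most the operator norm $\|A\|$. The directed density of $(S,S)$ is twice the undirected density of $S$.

\subsection{Our approach}
The stream has $h=\Theta(\alpha)$ stages. In each stage, bundles of vertices are grouped at random and joined by edges. The groups are then cut into new bundles, most of which retire. We plant a small set of vertices that never retire and are only ever grouped with each other.

The grouping follows a butterfly network, so two bundles that meet never have a common history. We show that an algorithm can then notice the planted set only if it nearly knows which planted bundles were once together. That costs $\log n/2^{O(h)}$ bits per bundle. We use bundles because, with single vertices, a vertex that lasts $h$ stages would center a star of directed density $\sqrt h$.

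Streams of independent random matchings, analyzed one step at a time, are familiar from lower bounds for Max-Cut~\cite{KKS15}. Bounds of $\Omega(n\log n)$ bits are known for problems such as connectivity~\cite{SW15}. The proof below uses no result from these works.

\textbf{Parameters.}
Let $1\le\alpha\le(\log\log n)/200$, and set
\[
r=16,\qquad h=\lceil8\alpha\rceil,\qquad k=r^h,\qquad N=\lfloor n/2^{20h}\rfloor,\qquad N_t=2^{12(h+1-t)}N\quad(1\le t\le h+1).
\]
For large $n$ we have $h\le(\log\log n)/24$, and so $N\ge n/(2\log n)$.

\textbf{Types and tables.}
A \emph{type} is a pair $(\sigma,\delta)\in[r]^h\times[r]^h$, and $\sigma$ is its \emph{source}. Each type has its own $N_1$ vertices. This uses $k^2N_1\le n$ vertices, and the rest stay isolated.
\begin{itemize}
\item For $0\le t\le h$, a \emph{$t$-block} is the set of $k$ types with given values of $\delta_1,\dots,\delta_t,\sigma_{t+1},\dots,\sigma_h$.
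\item For $1\le t\le h$, a \emph{$t$-group} is the set of $rk$ types with given values of $\delta_1,\dots,\delta_{t-1},\sigma_{t+1},\dots,\sigma_h$.
\end{itemize}
A $t$-group is a union of $r$ $(t-1)$-blocks, whose source sets are pairwise disjoint. It is also a union of $r$ $t$-blocks, each of which has the same source set as the group.

A \emph{row} over a set $B$ of types consists of one vertex of each type in $B$. A \emph{table} over $B$ is an unordered set of disjoint rows over $B$. We name a table by its set of types.

\textbf{The null process.}
Each $0$-block starts with an independent, uniformly random table of $N_1$ rows. In stage $t=1,\dots,h$, we apply the following operations to each $t$-group in a fixed order.
\begin{enumerate}
\item \emph{Join} the tables of its $(t-1)$-blocks, adding one at a time. A join merges the rows of two tables along a uniformly random perfect matching.
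\item \emph{Read} the resulting table. For each row, connect every two vertices that come from different $(t-1)$-blocks. Stream all these edges in lexicographic order.
\item \emph{Split} off its $t$-blocks, one at a time. A split replaces a table by its restrictions to two complementary sets of types, forgetting which rows belonged together.
\item \emph{Thin} each of the $r$ new tables to a uniformly random subset of $N_{t+1}$ rows.
\end{enumerate}
There are $K\le3hk\le2^{6h}$ operations, and every table has at least $N$ rows. Two vertices can become adjacent only in the stage given by the last coordinate where their sources differ, so the graph is simple.

\textbf{The planted process.}
Mark a uniformly random row of each initial table. Run the same operations, conditioning each join on merging the two marked rows, and each thinning on keeping the marked row. The $k^2$ marked vertices have no edges to unmarked vertices. They induce a $15kh$-regular graph, and $15kh\ge120\alpha k$.

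\subsection{Analysis of the hard distribution}
\begin{lemma}\label{lem:sparse}
With probability $1-o(1)$, the null graph has $\|A\|\le48k$. The same holds for the planted graph with its marked vertices removed.
\end{lemma}
\begin{proof}
Removing the marked rows leaves the null process with $N_t-1$ in place of $N_t$. We use only $N-1\le N_{t+1}\le2^{-12}N_t$, so one argument covers both statements.

Call a row read in stage $t$ a \emph{parent} of a row read in stage $t+1$ if they share a vertex. Let $M_t$ be the $0/1$ matrix of this relation, and view it as a bipartite graph. Its degrees are at most $r$. We first show that, with probability $1-o(1)$, each component of each $M_t$ has at most one cycle.

Number the rows of each table that is read in a uniformly random order. Each $t$-block lies in one $t$-group and one $(t+1)$-group, and it defines an injection from the $N_{t+1}$ rows of the latter to the $N_t$ rows of the former. These injections are independent and uniform, and their union is $M_t$. Thus any $j$ given edges all occur in $M_t$ with probability at most $(2/N_t)^j$.

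A component with two cycles contains a path together with two further edges between its vertices. (It contains two cycles that share a path, share one vertex, or are linked by a path, and each of these graphs has a Hamiltonian path.) Count such configurations with $j$ vertices. The path has at most $n$ starting points, and its steps alternate between parents and children. A step to a parent contributes a factor of at most $rN_t\cdot2/N_t=2^5$ to the expected count. A step to a child contributes at most $rN_{t+1}\cdot2/N_t\le2^{-7}$. The two further edges contribute at most $j^4(2/N_t)^2$. Summed over $j$ and $t$, the expected count is $O(hn\sum_j2^{-j}j^4/N^2)=o(1)$.

We may therefore orient $M_t$ with out-degrees at most $1$. The edges pointing in either direction form disjoint stars of degree at most $r$, so $\|M_t\|\le2\sqrt r=r/2$. The parent matrix $M$ on the rows of all stages has $\|M\|=\max_t\|M_t\|\le r/2$.

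Let $Z$ be the incidence matrix between vertices and the rows that are read. Then $0\le A\le ZZ^\top$ entrywise, so $\|A\|\le\|Z^\top Z\|$. Rows of the same stage are disjoint and have size $rk$. If rows of stages $t$ and $t+d$ intersect, a chain of parents links them. They share at most $rk\cdot r^{-d}$ vertices, because this is the number of types their groups share. Hence
\[
Z^\top Z\le rk\Big(\mathrm{Id}+\sum_{d\ge1}r^{-d}\big(M^d+(M^\top)^d\big)\Big)
\]
entrywise, and $\|A\|\le rk(1+2\sum_{d\ge1}2^{-d})=48k$.
\end{proof}

Fix a deterministic algorithm with $s$ bits of memory. Let $X_j$ consist of its memory and all current tables after operation $j$. Let $\nu_j$ be the law of $X_j$ in the null process. For a set $I$ of current tables, let $\nu_j^I$ be the law of $X_j$ together with an independent uniform row from each table in $I$. Set
\[
\Lambda=N^{1/(4K)},\qquad\eta=\Lambda^K/\sqrt{N-1}\le2N^{-1/4}.
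\]

Suppose operation $j$ splits a table $B$ with $N_B$ rows into $B'$ and $B''$. Call a pair $(y',y'')$ of rows of $B'$ and $B''$ \emph{heavy} for $X_j$ if, in the null process,
\[
\Pr[\,y'\cup y''\text{ was a row of }B\mid X_j\,]>\Lambda/N_B .
\]
We \emph{discard} a run of the planted process as soon as a split turns the marked row into a heavy pair. Let $\mu_j^I$ be the law of $X_j$ and the marked rows of the tables in $I$, restricted to runs not yet discarded. Its total mass may be less than $1$.

For two measures, write $\ex(\mu,\nu)=\sum_\omega\max\{\mu(\omega)-\nu(\omega),0\}$. Every event $\mathcal E$ satisfies $\mu(\mathcal E)\le\nu(\mathcal E)+\ex(\mu,\nu)$. The quantity $\ex(\mu,\nu)$ does not increase if we lower $\mu$, or if we apply the same randomized map to both measures.

We use one observation repeatedly.
\begin{quote}
$(\ast)$ If the marks of its inputs are independent and uniform, a planted join or thinning has the same law as the null operation followed by marking a uniform row of the result.
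\end{quote}
Indeed, a uniform matching with a uniform pair in it can be generated by choosing the pair first. The same is true of a uniform subset with a uniform element in it.

\begin{lemma}\label{lem:bounded}
For every $j$ and $I$, we have $\mu_j^I\le\Lambda^j\nu_j^I$ pointwise.
\end{lemma}
\begin{proof}
By taking marginals, it suffices to let $I$ consist of all current tables. We use induction on $j$, with equality for $j=0$. By $(\ast)$, a planted join or thinning maps the null measure with uniform marks to the next such measure, and so does a read. A split maps it to the next such measure multiplied by $N_B\Pr[y'\cup y''\text{ was a row of }B\mid X_j]$. This factor is at most $\Lambda$ on runs that are not discarded.
\end{proof}

Call $I$ \emph{separated} if the source sets of its tables are pairwise disjoint. The next lemma shows that the marks of a separated set are hidden, even from an observer who sees the memory and all current tables.

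\begin{lemma}\label{lem:hidden}
If $I$ is separated, then $\ex(\mu_j^I,\nu_j^I)\le j\eta$.
\end{lemma}
\begin{proof}
We use induction on $j$. The measures are equal for $j=0$. A read applies the same map to both measures, so three cases remain.

\textbf{Case 1: a split.}
Discarding only lowers $\mu_j^I$, so we ignore it. The two new tables have the same source set as the old one, so $I$ contains at most one of them. If it contains one, replace that table by the old table. The resulting set $I'$ is separated. The split maps $\nu_{j-1}^{I'}$ to $\nu_j^I$, and the claim follows by induction.

\textbf{Case 2: a join or thinning whose result is in $I$.}
Replace the result by its inputs. The resulting set $I'$ is separated, since the inputs of a join have disjoint source sets. By $(\ast)$, the planted operation maps $\nu_{j-1}^{I'}$ to $\nu_j^I$, and the claim follows by induction.

\textbf{Case 3: a join or thinning whose result is not in $I$.}
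Consider a join of $B$ and $B'$, each with $N_B$ rows, and let $I^+=I\cup\{B,B'\}$. Fix $X_{j-1}$ and the marks of $I$. Let $f(y,y')$ be the ratio $\mu_{j-1}^{I^+}/\nu_{j-1}^{I^+}$, as a function of the marks of $B$ and $B'$. By Lemma~\ref{lem:bounded}, $0\le f\le\Lambda^K$. After the join, the corresponding ratio for the matching $\pi$ is
\[
\frac1{N_B^2}\sum_{y,y'}f(y,y')\cdot N_B\mathbf 1[\pi(y)=y']=\frac1{N_B}\sum_yf(y,\pi(y)).
\]
For uniform $\pi$, its mean is the average of $f$, which is the ratio $\mu_{j-1}^I/\nu_{j-1}^I$.

Hoeffding's formula~\cite{Hoe51} states that $\sum_yf(y,\pi(y))$ has variance $\sum_{y,y'}\tilde f(y,y')^2/(N_B-1)$, where $\tilde f$ is the orthogonal projection of $f$ onto the arrays with zero row and column sums. So the displayed ratio has variance at most $\Lambda^{2K}/(N_B-1)\le\eta^2$. Averaging over $\nu_{j-1}^I$, the measure of $(X_{j-1},\text{marks of }I,\pi)$ is within $\ell_1$-distance $\eta$ of $\mu_{j-1}^I$ times a uniform matching. The state $X_j$ is a function of $X_{j-1}$ and $\pi$. Therefore $\ex(\mu_j^I,\nu_j^I)\le\ex(\mu_{j-1}^I,\nu_{j-1}^I)+\eta$.

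For a thinning, $f$ is a function of one mark, and the ratio for a retained subset is the average of $f$ over that subset. Its mean is the average of $f$, and its variance is at most $\Lambda^{2K}/N\le\eta^2$. The same conclusion follows.
\end{proof}

\begin{lemma}\label{lem:discard}
The planted run is discarded with probability at most $4K^2s/(N\log N)+o(1)$.
\end{lemma}
\begin{proof}
Let operation $j$ split $B$ into $B'$ and $B''$. In the null process, let $H$ be the number of rows of $B$ that become heavy pairs. Applying Lemma~\ref{lem:hidden} to $I=\{B\}$ before the split shows that the mass discarded at this operation is at most $\E[H]/N_B+K\eta$.

Condition on all tables after the split, but not on the memory. The forgotten matching $\pi$ between $B'$ and $B''$ is then uniform. Indeed, the null law of the tables is invariant under permuting the vertices of each type. The permutations that only exchange whole rows of $B''$ fix all tables after the split, and they act transitively on the matchings.

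For each memory value $z$, a row of $B'$ lies in at most $N_B/\Lambda$ pairs that are heavy for $z$ and these tables. Let $H_z$ count the pairs of $\pi$ that are heavy in this sense. Then
\[
\E\binom{H_z}{i}\le\binom{N_B}{i}\Big(\frac{N_B}{\Lambda}\Big)^i\frac{(N_B-i)!}{N_B!}=\frac{(N_B/\Lambda)^i}{i!},
\qquad\text{so}\qquad
\E\big[\Lambda^{H_z}\big]=\sum_i(\Lambda-1)^i\,\E\binom{H_z}{i}\le\exp(N_B).
\]
The variable $H$ equals one of the $2^s$ variables $H_z$, so $\E[\Lambda^H]\le2^s\exp(N_B)$. Jensen's inequality gives $\E[H]\le(s+2N_B)/\log\Lambda$. Summed over at most $K$ splits, the discarded mass is at most
\[
\frac{K(s/N+2)}{\log\Lambda}+K^2\eta=\frac{4K^2s}{N\log N}+\frac{8K^2}{\log N}+K^2\eta .
\]
The last two terms are $o(1)$, because $K^2\le2^{12h}\le\sqrt{\log n}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\le\alpha\le(\log\log n)/200$. Suppose a randomized single-pass algorithm outputs an $\alpha$-approximate DS, or an $\alpha$-approximate estimate of $\rho^*$, with probability at least $2/3$ on every input. Then it uses $\Omega(n\log n/2^{256\alpha})$ bits. This holds for undirected and for directed graphs, even with maximum degree $2^{O(\alpha)}$.
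\end{theorem}
\begin{proof}
The graphs above have maximum degree at most $15kh=2^{O(\alpha)}$. For the undirected problem, double every estimate and identify an output $S$ with the pair $(S,S)$. In both problems, a correct answer on a planted graph then has value at least $120k$. After fixing the algorithm's coins, let $\beta$ be the probability of discarding. We show that $\beta\ge1/4$ for some choice of the coins.

\textbf{Estimating the density.}
By Lemma~\ref{lem:sparse}, a correct estimate on a null graph is at most $48k$ with probability $1-o(1)$. So we can fix the coins such that the final memory distinguishes the two processes with advantage at least $1/3-o(1)$. Lemma~\ref{lem:hidden} with $I=\emptyset$ bounds this advantage by $\beta+K\eta=\beta+o(1)$.

\textbf{Finding a subgraph.}
Fix the coins such that the algorithm succeeds on the planted process with probability at least $2/3$. Suppose that it outputs $(S,T)$ with density at least $120k$, and that the bound of Lemma~\ref{lem:sparse} holds. Then at least $72k\sqrt{|S||T|}$ of the edges from $S$ to $T$ join marked vertices. There are at most $k^4$ such edges. Hence $|S|\le k^6$, and $S$ meets the marked row of one of the $k$ final tables.

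The set $S$ is determined by $X_K$. For a final table $B$, under $\nu_K^{\{B\}}$ a set of at most $k^6$ vertices meets the chosen row with probability at most $k^6/N$. By Lemma~\ref{lem:hidden},
\[
2/3-o(1)\le\beta+k\big(k^6/N+K\eta\big)=\beta+o(1).
\]

In both cases $\beta\ge1/4$ for large $n$. Lemma~\ref{lem:discard} now gives
\[
s=\Omega(N\log N/K^2)=\Omega(n\log n/2^{32h})=\Omega(n\log n/2^{256\alpha}).\qedhere
\]
\end{proof}

Taking $\alpha=(c/300)\log\log n$ shows that $n\log^{1-c}n$ bits do not suffice for this ratio. With Theorems~\ref{thm:und} and~\ref{thm:dir}, this gives the tight bound stated in the introduction.

\section{Conclusion and future work}
We determined the best single-pass ratio for the DS problem when the memory per vertex is $\log^{1-\Omega(1)}n$ bits, down to $O(1)$ bits for undirected graphs and $O((\log\log n)^4)$ bits for directed ones. It is $\Theta(\log\log n)$, and a shortened form of the level structure of~\cite{MPQR25}, followed by sampling, attains it.

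Three questions remain. First, every constant ratio needs $\Omega(n\log n)$ bits; do $O(n\log n)$ bits suffice for some constant ratio? Second, can the directed algorithm be implemented in $O(n)$ bits? Third, our lower bound uses that the stream is read once and in a chosen order. How does the optimal ratio change with a second pass, or with a random order?

\end{document}
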